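# Dantzig's Rule with Randomized Tie-breaking Is Quasi-polynomial for the LP Relaxation of Binary Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of pivots, degenerate ones included, that the simplex method with Dantzig's entering rule needs for the linear programming relaxation of pairwise energy minimization with binary variables. Let $n$ be the number of LP variables. If ties in the ratio test are resolved by Wolfe's nested perturbation with small random integers, the expected number of pivots is $n^{\mathcal O(\log n/\log\log n)}$ for every graph, all real potentials and every feasible starting basis. The same argument gives $n^{\mathcal O(\log n)}$ for every linear program with a totally unimodular matrix and a polynomially bounded integer right-hand side. For submodular energies on planar graphs, started from a zero-flow basis, deterministic perturbations give a strongly polynomial bound. On the same class, the lexicographic rule with a badly chosen row order can need exponentially many pivots.

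## 1. Introduction

Pairwise energy minimization is the combinatorial problem behind MAP inference in graphical models. It is NP-hard already for binary variables. In that case its linear programming (LP) relaxation is half-integral, and it is exact for submodular energies, where it amounts to finding a minimum cut [3].

Průša [14] showed that simplex iterations for this relaxation can be carried out on the input graph, and obtained a solver that competes with max-flow codes. It selects the entering variable by Dantzig's rule, or by a bucketed version of it, and takes no precaution against degeneracy. The number of iterations was linear on random grids, but no bound was proved.

The obstacle to a bound is degeneracy. Kitahara and Mizuno [11], extending an argument of Ye [21], proved a result which implies that Dantzig's rule visits only polynomially many vertices of a half-integral polytope in standard form. It does not limit the number of pivots spent at one vertex. For the assignment and shortest path problems, Orlin [13] bounded all pivots of Dantzig's rule by using Cunningham's strongly feasible trees [4]. That device is specific to primal network programs, and the minimum cut LP is of the dual kind.

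Polynomial bounds are known for other entering rules. They include primal and dual simplex methods for maximum flow [10, 1] and randomized methods for totally unimodular programs [8, 5]. Recent methods for escaping degeneracy [12, 2, 18] also prescribe the entering variable, with the help of a direction that is computed separately. For Dantzig's own rule we know of no earlier subexponential bound for the minimum cut LP, under any choice of leaving variables.

In this paper we leave the entering rule as it is and only resolve ties in the ratio test. We prove the following, where $n$ is the number of LP variables.

- With randomized tie-breaking, Dantzig's rule solves the LP relaxation of every binary pairwise energy, from every feasible basis, in $n^{\mathcal O(\log n/\log\log n)}$ expected pivots (Theorem 7).
- With the same tie-breaking, it spends $n^{\mathcal O(\log n)}$ expected pivots at any vertex of any totally unimodular program. If the right-hand side is integer and polynomially bounded, this bound holds for the whole run (Theorem 5, Corollary 6).
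- For planar submodular energies started from a zero-flow basis, deterministic tie-breaking gives a polynomial bound (Theorem 8). The textbook lexicographic rule [6] can need $2^{|V|/2-1}$ pivots on such an energy with $|V|$ objects, if the rows are ordered badly (Theorem 9).

The upper bounds do not depend on the costs, and they hold for the steepest edge rule too.

The tie-breaking procedure is Wolfe's [20, 17], and we claim no novelty for it. It perturbs the degenerate rows, and whenever the perturbed problem degenerates, it perturbs again at a deeper level. Our contribution is the analysis for *small random integer* perturbations. Because they are small integers, each level makes only polynomially many pivots. Because they are random, at most half of the rows of a level are likely ever to vanish together, so the depth is logarithmic. Removing ties in logarithmically many rounds of small weights resembles the isolation of matchings by Fenner, Gurjar and Thierauf [9].

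We assume knowledge of the simplex method in tableau form.

## 2. Binary energies and their LP relaxation

Let $(V,E)$ be a simple graph. As in [14], we call its vertices *objects* and its edges *pairs*. Given real potentials $\boldsymbol\theta$, the energy of a labeling $\mathbf y\in\{0,1\}^V$ is
$$\sum_{u\in V}\theta_{u;y_u}+\sum_{\{u,v\}\in E}\theta_{uv;y_uy_v}.$$
The LP relaxation has *node variables* $x_{u;\kappa}$ and *edge variables* $x_{uv;\kappa\ell}=x_{vu;\ell\kappa}$. It minimizes $\langle\boldsymbol\theta,\mathbf x\rangle$ subject to
$$x_{uv;\kappa0}+x_{uv;\kappa1}=x_{u;\kappa},\qquad x_{u;0}+x_{u;1}=1,\qquad \mathbf x\ge\mathbf 0. \tag{1}$$
There are $n=2|V|+4|E|$ variables and $m=|V|+3|E|$ independent equations.

Much of what follows applies to any program
$$\min\{\langle\boldsymbol\theta,\mathbf x\rangle\mid \mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \mathbf A\in\mathbb R^{m\times n},\quad \operatorname{rank}\mathbf A=m\ge2. \tag{2}$$
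The tableau of a basis $\mathcal B$ consists of $\bar{\mathbf A}=\mathbf A_{\mathcal B}^{-1}\mathbf A$, $\bar{\mathbf b}=\mathbf A_{\mathcal B}^{-1}\mathbf b$ and the reduced costs $\bar{\boldsymbol\theta}$. A *simplex pivot* takes a column $j$ with $\bar\theta_j<0$ and a row $i$ minimizing $\bar b_i/\bar a_{ij}$ over $\bar a_{ij}>0$, and makes $x_j$ basic in row $i$. It is *degenerate* if the ratio is zero.

We call (2) *$\Delta$-bounded* if, for every feasible basis, each row of $\bar{\mathbf A}$ is an integer vector with entries in $[-\Delta,\Delta]$ divided by a positive integer at most $\Delta$. By Cramer's rule this holds if $\mathbf A$ is an integer matrix whose $m\times m$ minors are at most $\Delta$ in absolute value. Totally unimodular programs are thus 1-bounded. For every feasible basis of (1), Theorem 6 of [14] states that
$$\bar a_{ij}\in\{0,\pm\tfrac12,\pm1,\pm2\},\qquad \bar b_i\in\{0,\tfrac12,1\}. \tag{3}$$
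Hence (1) is 4-bounded.

An entering rule is *$\alpha$-greedy*, for $\alpha\ge1$, if it always selects $j$ with $\bar\theta_j\le\frac1\alpha\min_h\bar\theta_h<0$. Subject to this, the choice may depend on the whole past of the run. Examples are the following.

- Dantzig's rule is 1-greedy.
- Steepest edge is $n\Delta$-greedy, since edge directions have norms between $1$ and $n\Delta$.
- If the potentials in (1) are integers in $[-C,C]$, then by (3) every rule is $4nC$-greedy. This covers the bucketed rule of [14].

## 3. Counting nondegenerate pivots – preparation

The *height* of a rational number is the larger of its denominator and the absolute value of its numerator, in lowest terms. We need a form of the bound of [11] that holds for unbounded programs as well. The second half of its proof is an argument of Goemans, reported in [16].

**Lemma 1.** *Consider a sequence of $\alpha$-greedy simplex pivots on a program with at most $n$ variables. If all coordinates of the visited points have height at most $\Gamma$, then $\mathcal O(\alpha n^3\Gamma^2\log(n\Gamma))$ of the pivots are nondegenerate.*

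*Proof.* It suffices to treat a finite sequence. Let $\mathbf x^*$ be its last point, and call $\langle\boldsymbol\theta,\mathbf x-\mathbf x^*\rangle$ the *gap* of a visited point $\mathbf x$. Let $-\delta$ be the least reduced cost of the current basis. The gap equals $-\langle\bar{\boldsymbol\theta},\mathbf x^*\rangle\le\delta n\Gamma$. A nondegenerate pivot raises the entering variable to at least $1/\Gamma$, so it lowers the gap by at least $\delta/(\alpha\Gamma)$. Hence $L=\lceil\alpha n\Gamma^2\rceil$ nondegenerate pivots at least halve the gap.

Suppose there are more than $(p-1)L$ such pivots. Then there are vectors $\mathbf z_1,\dots,\mathbf z_p$, each of the form $\mathbf x-\mathbf x^*$, for which the system
$$\langle\mathbf c,\mathbf z_s-2\mathbf z_{s+1}\rangle\ge0\quad(1\le s<p),\qquad \langle\mathbf c,\mathbf z_p\rangle\ge1$$
is solved by a positive multiple $\mathbf c$ of $\boldsymbol\theta$. Each inequality involves at most three visited points, so it can be scaled to have integer coefficients bounded by $\Lambda=4\Gamma^{3n+1}$. Cramer's rule, applied to a minimal face, gives a solution with entries bounded by $n!\Lambda^n$. For this solution,
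$$2^{p-1}\le\langle\mathbf c,\mathbf z_1\rangle\le n\Gamma\cdot n!\Lambda^n.$$
Thus $p=\mathcal O(n^2\log(n\Gamma))$. □

## 4. Structure of tableau rows

We first show that a few rows of a tableau of (1) have only a few essentially different columns. The proof works with the dependency graph of [14], written as a system of equations.

**Lemma 2.** *Take any $k$ rows of $\bar{\mathbf A}$ for a feasible basis of (1). There are at most $14k$ vectors such that every column of this $k\times n$ matrix is a multiple of one of them.*

*Proof.* Let $\mathbf{Ag}=\mathbf 0$ and put $\gamma(u)=g_{u;1}$. Then $g_{u;0}=-\gamma(u)$ and
$$g_{uv;10}=\gamma(u)-g_{uv;11},\quad g_{uv;01}=\gamma(v)-g_{uv;11},\quad g_{uv;00}=g_{uv;11}-\gamma(u)-\gamma(v). \tag{4}$$
Conversely, $\gamma$ and one edge component per pair can be chosen freely.

Each object has at most one nonbasic variable, and each pair has one, two or three [14, proof of Theorem 4]. By (4), requiring $\mathbf g$ to vanish on them imposes the following equations on $\gamma$.

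- An object $u$ with a nonbasic variable contributes $\gamma(u)=0$.
- A pair with one nonbasic variable contributes nothing.
- A pair with two contributes one equation, either $\gamma(u)=0$, $\gamma(v)=0$ or $\gamma(u)=\pm\gamma(v)$.
- A pair with three contributes $\gamma(u)=0$ and $\gamma(v)=0$.

There are $|V|+|E|$ nonbasic variables, hence $|V|$ equations. The system is nonsingular, because only $\mathbf g=\mathbf 0$ vanishes on all nonbasic variables.

For nonbasic $j$, let $\mathbf g^j$ be the kernel vector equal to 1 on $j$ and to 0 on the other nonbasic variables. Column $j$ lists the basic components of $-\mathbf g^j$. The corresponding $\gamma^j$ satisfies all equations except possibly those contributed by the object or pair containing $j$.

Mark the objects and pairs that contain the $k$ basic variables of our rows, and also both objects of every marked pair. At most $2k$ objects are marked. If $j$ is outside the marked pairs, then $\mathbf g^j$ vanishes on a fixed nonbasic variable of each of them. By (4), the $k$ entries of column $j$ are then a fixed linear function of the values of $\gamma^j$ on marked objects.

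Now reduce the system. Delete its connected components that have no marked object. Then, while an unmarked object occurs in only one equation, delete the object and the equation. The system stays square and nonsingular.

Let the *degree* of a remaining object be the number of remaining equations containing it. The sum of degrees is twice the number of objects, minus the number of equations with a single object. Unmarked objects have degree at least 2 and marked ones at least 1. So there are at most $2k$ single-object equations and at most $2k$ objects of degree above 2.

An unmarked object $u$ of degree 2 *links* its two equations $e,e'$. Links arrange the equations in chains. No chain is closed, as it would form a component without a marked object. The number of chains is therefore the number of objects that are not links, which is at most $4k$. Let $\gamma_e$ solve the reduced system with right-hand side 1 in equation $e$ and 0 elsewhere. If $u$ links $e$ and $e'$, then the indicator vector of $u$ equals $\pm\gamma_e\pm\gamma_{e'}$. So along a chain, the vectors $\gamma_e$ agree up to sign on marked objects.

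It remains to count. Basic columns give $k$ unit vectors, and nonbasic variables of marked pairs give at most $3k$ columns. At most $2k$ pairs with three nonbasic variables contribute to the reduced system, giving at most $6k$ columns. For any other $j$, the restriction of $\gamma^j$ to the remaining objects is a multiple of some $\gamma_e$, so $4k$ further vectors suffice. □

Given a $k\times n$ matrix of rank $k$ and $\mathbf w\in\mathbb R^k$, let $\operatorname{def}(\mathbf w)$ be the largest $z$ such that $\mathbf w$ is a linear combination of $k-z$ columns. With $\mathbf w$ as the right-hand side, no basis has more than $\operatorname{def}(\mathbf w)$ basic variables of value zero.

**Lemma 3.** *Let $N\ge n^2$ and let $\mathbf w$ be uniform in $\{1,\dots,N\}^k$. Then*
$$\Pr[\operatorname{def}(\mathbf w)>k/2]\le N^{-k/4}.$$
*If every column is a multiple of one of $D$ vectors, then $\Pr[\operatorname{def}(\mathbf w)\ge z]\le2^DN^{-z}$ for all $z\ge0$.*

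*Proof.* Points of a subspace of dimension $d$ are determined by some $d$ coordinates, so the subspace contains $\mathbf w$ with probability at most $N^{d-k}$. There are at most $n^{k/2}$ sets of $\lceil k/2\rceil-1$ columns, and the first probability is at most $(n/N)^{k/2}\le N^{-k/4}$. In the second case the columns span at most $2^D$ different subspaces. □

## 5. Algorithm

The algorithm has an integer parameter $N$ and maintains a stack of *levels*. A level is a pair $(R,\mathbf q)$, where $R$ is a set of rows and $\mathbf q\in\mathbb R^R$ is a nonnegative vector that serves as a right-hand side for them.

**Initialization.** Take a feasible basis. The stack holds only the *bottom level*, which consists of all rows and of $\bar{\mathbf b}$.

**Entering variable selection.** If no reduced cost is negative, stop. Otherwise let the entering rule choose a column $j$.

**Leaving variable selection.** While column $j$ has no positive entry in the rows of the top level, remove that level. If the stack becomes empty, the program is unbounded. Otherwise let $(R,\mathbf q)$ be the top level and let $R'=\{i\in R\mid q_i=0\}$. If column $j$ has a positive entry in $R'$, push a new level $(R',\mathbf w)$, with $\mathbf w$ drawn afresh and uniformly from $\{1,\dots,N\}^{R'}$. Now perform the minimum ratio test with the rows and the vector of the top level, breaking ties arbitrarily.

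**Iteration.** Pivot, apply the same row operations to the vector of the top level, and return to the entering variable selection.

Only the pivot column of $\bar{\mathbf A}$ is consulted, so the procedure fits the graph-based implementation of [14].

The *life* of a level lasts from its creation until its removal or the end of the run. Its *own* pivots are those made while it is on top. Its *children* are the levels pushed directly onto it.

**Lemma 4.** *All pivots of the algorithm are simplex pivots of (2). Let the entering rule be $\alpha$-greedy, and consider a level created as $(R,\mathbf w)$.*

- *(a) If the entries of its vector always have height at most $\Gamma$, it has $\mathcal O(\alpha n^3\Gamma^2\log(n\Gamma))$ own pivots. If (2) is $\Delta$-bounded and the level is not the bottom one, this holds with $\Gamma=m\Delta N$.*
- *(b) The number of its children exceeds the number of its own pivots by at most one.*
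- *(c) Each child has at most $\operatorname{def}(\mathbf w)$ rows, where $\operatorname{def}$ refers to the rows $R$ of the tableau at the creation of the level.*

*Proof.* The row sets on the stack are nested, and the vector of a level vanishes on the rows of its child. A pivot made higher up thus lies in a row where this vector is zero, and its row operations would not change the vector. So the current vector $\mathbf q$ is always the result of applying to $\mathbf w$ all row operations made since the creation.

Let $J$ be the set of variables that were nonbasic, or basic in $R$, at the creation. Let $\hat{\mathbf A}$ and $\hat{\boldsymbol\theta}$ be the rows $R$ and the reduced costs at that time, restricted to $J$. Consider
$$\min\{\langle\hat{\boldsymbol\theta},\mathbf x_J\rangle\mid\hat{\mathbf A}\mathbf x_J=\mathbf w,\ \mathbf x_J\ge\mathbf 0\}. \tag{5}$$
During the life of the level, all pivots lie in $R$. Hence the current rows $R$, the current reduced costs and $\mathbf q$ form a tableau of (5). Own pivots pass its ratio test with a positive ratio, and pivots made higher up pass it with ratio zero. All of them are therefore simplex pivots of (5), and the own pivots are the nondegenerate ones. For the bottom level, (5) is the given program. This proves the first claim, and Lemma 1 gives the first part of (a).

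Let $\beta(h)$ be the variable basic in row $h$ at the creation. Then $q_i=\sum_{h\in R}\bar a_{i,\beta(h)}w_h$ for $i\in R$. This holds initially and is preserved by row operations. It gives the second part of (a).

A child is removed only when the entering column has no positive entry where $\mathbf q$ vanishes. In that iteration the level is either removed too or makes an own pivot, which proves (b). If $\mathbf q$ has $z$ zeros, the basic solution of (5) expresses $\mathbf w$ by $|R|-z$ columns, which proves (c). □

## 6. Number of iterations

**Theorem 5.** *Let (2) be $\Delta$-bounded, let the entering rule be $\alpha$-greedy, and let $N\ge\max\{n^2,\alpha,\Delta\}$. The algorithm terminates for all outcomes of its random choices. Whenever it reaches a vertex, the expected number of degenerate pivots made there, given the past, is $N^{\mathcal O(\log m)}$. If all coordinates of all vertices have height at most $\Gamma$, the expected total number of pivots is $\Gamma^2\log(2\Gamma)\cdot N^{\mathcal O(\log m)}$.*

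*Proof.* We have $m\Delta N\le N^3$. By Lemma 4 there is an absolute integer constant $c$ such that every level above the bottom has at most $P=N^c$ own pivots and at most $P$ children. Since $\mathbf w\ne\mathbf 0$, its children have fewer rows than it has. By induction, the life of such a level with $k$ rows contains at most $(2P)^k$ pivots. The degenerate pivots at one vertex form the life of one child of the bottom level, so the algorithm terminates.

Let $T(k)$ be the supremum of the expected number of pivots in the life of a non-bottom level with at most $k$ rows. The expectation is taken just before its vector is drawn, and the supremum is over all pasts and all $\alpha$-greedy rules. We have just seen that $T(k)$ is finite.

Suppose that $k_0$ and a nondecreasing function $f$ satisfy
$$\Pr[\operatorname{def}(\mathbf w)>f(k)]\le\frac1{2P} \tag{6}$$
for every level with $k>k_0$ rows. Take a level with more than $k_0$ and at most $k$ rows. By Lemma 4(c), with probability at least $1-1/(2P)$ *all* its children have at most $f(k)$ rows. This event is guaranteed by $\mathbf w$ alone, so it does not matter how the entering rule reacts to $\mathbf w$. Conditioning on the past at the creation of each child, we bound the expected number of pivots in the life of the level by
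$$P+P\Big(T(f(k))+\frac{T(k)}{2P}\Big).$$
Taking the supremum and rearranging gives
$$T(k)\le\max\{(2P)^{k_0},\ 2P+2P\,T(f(k))\}.$$
Consequently, if $\ell$ applications of $f$ take $m$ to a value at most $k_0$, then
$$T(m)\le(4P)^{\ell+k_0}. \tag{7}$$

By Lemma 3, (6) holds with $f(k)=k/2$ and $k_0=4(c+1)$. Hence $T(m)=N^{\mathcal O(\log m)}$. The last claim follows by multiplying this with the bound of Lemma 1 on the number of visited vertices. □

**Corollary 6.** *Let $\mathbf A$ be totally unimodular and $N=n^2$. With Dantzig's rule or steepest edge, the algorithm makes $n^{\mathcal O(\log n)}$ expected pivots at any vertex it reaches, for all real $\mathbf b$ and $\boldsymbol\theta$. If $\mathbf b$ is an integer vector with entries bounded by $n^{\mathcal O(1)}$, the expected total number of pivots is $n^{\mathcal O(\log n)}$.*

*Proof.* Here $\Delta=1$ and $\alpha\le n$. For integer $\mathbf b$, the vertices have integer coordinates at most $\|\mathbf b\|_1$. □

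**Theorem 7.** *Consider the LP relaxation (1) of any binary pairwise energy, any feasible starting basis and any $\alpha$-greedy entering rule. With $N=\max\{n^2,\lceil\alpha\rceil\}$, the algorithm reaches an optimal basis in $N^{\mathcal O(\log n/\log\log n)}$ expected pivots. For Dantzig's rule and steepest edge this is $n^{\mathcal O(\log n/\log\log n)}$.*

*Proof.* By (3), the proof of Theorem 5 applies with $\Delta=4$ and $\Gamma=2$. Put
$$f(k)=\frac{14k}{\log_2N}+c+1,\qquad k_0=2c+2.$$
By Lemmas 2 and 3, the probability in (6) is at most $2^{14k}N^{-f(k)}=N^{-c-1}\le1/(2P)$. Moreover, $f(k)\le\max\{28k/\log_2N,\ k_0\}$. For large $n$ we may thus take $\ell=\mathcal O(\log n/\log\log n)$ in (7). For bounded $n$, the bound $(2P)^m$ suffices. Lemma 1 adds a factor $N^{\mathcal O(1)}$. □

## 7. Planar submodular energies

An energy is *submodular* if $\theta_{uv;01}+\theta_{uv;10}\ge\theta_{uv;00}+\theta_{uv;11}$ for every pair. We now assume this, and also that $(V,E)$ is planar, as in graph cut segmentation on a 4-connected grid. Unary potentials are arbitrary, so the corresponding flow network need not be planar.

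Write $p_{uv}=x_{uv;10}$, so that $p_{vu}=x_{uv;01}$. By (1), $p_{uv}-p_{vu}=x_{u;1}-x_{v;1}$. Summing along a walk $W$ from $s$ to $t$ gives
$$\sum_{(u,v)\in W}(p_{uv}-p_{vu})=x_{s;1}-x_{t;1}. \tag{8}$$

A *cut basis* is a feasible basis containing all $x_{uv;00}$ and $x_{uv;11}$. An example is a *zero-flow basis*, whose nonbasic variables are all $x_{u;1}$ and one of $p_{uv},p_{vu}$ for each pair. The initial basis of [14] differs from it only by having $x_{uv;11}$ nonbasic instead.

In a cut basis, call $\{u,v\}$ a *tree pair* if $p_{uv}$ and $p_{vu}$ are both nonbasic, and call an object a *root* if it has a nonbasic variable. Tree pairs form a forest, since (8) for a cycle would be an equation among nonbasic variables. Each tree has exactly one root, because the system in the proof of Lemma 2 is nonsingular.

Call a row *essential* if its basic variable is a node variable or some $p_{uv}$. A tableau row is determined by being a valid equation in which only its basic variable occurs among the basic ones. Up to sign and substitutions $x_{u;1}=1-x_{u;0}$, essential rows are therefore of three kinds.

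- A *root row* is $x_{r;0}+x_{r;1}=1$ for a root $r$.
- A *cycle row* is (8) for the cycle closed by a non-tree pair with both objects in one tree.
- A *path row* is (8) for a path with distinct ends. The path leads either from a non-root object to its root, or from one root to another through a non-tree pair.

In particular, essential rows have entries in $\{0,\pm1\}$, and the basic solution is integral.

### 7.1. Deterministic perturbations

Fix a plane drawing and put $M=2|V|$. We use the face-counting weights known from isolation in planar graphs [19]. In each connected component, choose integers $\omega(u,v)=-\omega(v,u)$ that sum to 1 counterclockwise around every bounded face. Such weights are found by processing a spanning tree of the dual graph from its leaves towards the outer face. Their sum around a cycle is, up to sign, the number of enclosed faces. It is thus nonzero modulo $M$.

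Define two vectors indexed by the LP variables. The vector $\boldsymbol\eta^1$ has the value $\max\{\omega(u,v),0\}$ at $p_{uv}$ and is zero elsewhere. With the objects numbered $\iota(u)=1,\dots,|V|$, the vector $\boldsymbol\eta^2$ has the value $\iota(u)$ at $x_{u;1}$, the value $-\iota(u)$ at $x_{u;0}$, and is zero elsewhere.

We modify the algorithm in two ways. The bottom level holds only the essential rows. A level pushed at position $h\in\{1,2\}$ above the bottom receives, instead of random values, the values
$$w_i\in\{1,\dots,M\},\qquad w_i\equiv(\bar{\mathbf A}\boldsymbol\eta^h)_i\pmod M. \tag{9}$$

**Theorem 8.** *Let the energy be submodular, the graph planar and the starting basis a cut basis. With any $\alpha$-greedy entering rule, the modified algorithm makes only simplex pivots of (1), never needs a third level above the bottom, and reaches an optimal basis in $\alpha^3n^{\mathcal O(1)}$ pivots.*

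*Proof.* The only nonbasic variable of a non-tree pair has reduced cost $\theta_{uv;01}+\theta_{uv;10}-\theta_{uv;00}-\theta_{uv;11}\ge0$, so it never enters. Hence every pair has a nonbasic variable, say $p_{uv}$, that stays zero while the entering variable grows. Along this ray, $x_{uv;11}=x_{u;1}$ and $x_{uv;00}=x_{v;0}$. The minimum ratio is therefore attained in an essential row. It follows that all pivots are simplex pivots of (1), all bases are cut bases, and the proof of Lemma 4 applies unchanged.

Every pivot element is 1, so the row operations on essential rows are integral. They act in the same way on the vector of a level and on $\bar{\mathbf A}\boldsymbol\eta^h$. Thus the congruence (9) holds between the current vector and the current tableau throughout the life of the level.

Consider a row of a level at position 2, at any time of its life. Its value at the bottom is zero, so it is not a root row. Its value at position 1 is zero, so it is not a cycle row, by the choice of $\omega$. Hence it is a path row, with ends $s\ne t$. Its value at position 2 is then congruent to $\pm(\iota(s)-\iota(t))$, which is nonzero modulo $M$. So no third level is pushed.

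By Lemma 4, with $\Gamma=1$ at the bottom and $\Gamma=mM$ above it, each level has $\alpha n^{\mathcal O(1)}$ own pivots and children. The bound follows. □

### 7.2. Lexicographic rule

The lexicographic rule [6] adds $\varepsilon^i$ to the right-hand side of the $i$-th row of the initial tableau, for a sufficiently small $\varepsilon>0$, and follows the ratio test of the perturbed program. It always terminates. We show that it cannot replace the procedure above. The instance is a counting network in the style of Zadeh [22], in the layered form used by Disser and Skutella [7]. The role of its arc costs is played by the perturbation.

**Theorem 9.** *For every $d\ge1$ there are a submodular energy on a planar graph with $2d+2$ objects, a zero-flow basis and an order of its rows such that Dantzig's rule with the lexicographic rule makes at least $2^d$ pivots, however ties among entering variables are resolved.*

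*Proof.* The network $Z_0$ is an arc $(s_0,t_0)$ of capacity 1. The network $Z_i$ adds to $Z_{i-1}$ the objects $s_i,t_i$, the *straight* arcs $(s_i,s_{i-1})$, $(t_{i-1},t_i)$ and the *cross* arcs $(s_i,t_{i-1})$, $(s_{i-1},t_i)$, all of capacity $2^{i-1}$. To draw $Z_d$ in the plane, put $t_d,\dots,t_0,s_0,\dots,s_d$ on a line, the arcs $(s_i,t_{i-1})$ above it and the arcs $(s_{i-1},t_i)$ below it.

Let $c(u,v)$ be the capacity, taken as zero for reversed arcs. Put $s=s_d$, $t=t_d$ and $C=2^{d+1}$. The objective is
$$\sum_{(u,v)}c(u,v)\,p_{uv}-Cx_{s;1}+2Cx_{t;1}.$$
Initially $p_{uv}$ is nonbasic for each arc $(u,v)$. The perturbed row of $p_{vu}$ reads
$$p_{vu}-p_{uv}+x_{u;1}-x_{v;1}=\epsilon(u,v), \tag{10}$$
where $\epsilon(u,v)$ is a power of $\varepsilon$. With $\epsilon(v,u)=-\epsilon(u,v)$, equation (10) holds for both orientations. Order the rows so that both cross arcs added in $Z_i$ receive larger values than all other arcs of $Z_i$. For small $\varepsilon$, each of the two values then exceeds the sum over those other arcs.

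*Minimum cost flows.* Regard $\epsilon$ as arc costs. We claim that for $0\le\lambda\le2^i$, flows of value $\lambda$ from $s_i$ to $t_i$ in $Z_i$ exist, and that the cheapest ones send $\operatorname{dist}(\lambda,2\mathbb Z)$ through $(s_0,t_0)$. This is clear for $i=0$.

For $i\ge1$, the capacities of the straight arcs force at least $\max\{\lambda-2^{i-1},0\}$ onto each cross arc. By induction both bounds can be attained together, with $\mu=\min\{\lambda,2^i-\lambda\}$ passing through $Z_{i-1}$. A flow that exceeds a bound differs from such a flow by residual cycles, one of which decreases a cross arc and increases none. That cycle has negative cost. So a cheapest flow restricts to a cheapest flow of value $\mu$ in $Z_{i-1}$. As $\operatorname{dist}(\mu,2\mathbb Z)=\operatorname{dist}(\lambda,2\mathbb Z)$, the claim follows.

*The run.* Write flows antisymmetrically. We maintain the following invariant up to the first nondegenerate pivot. The basis is a cut basis of the all-zero labeling, $t$ is a root, and there is a feasible flow $\varphi$ from $s$ to $t$, of value $\lambda\le2^d$, with $\varphi(u,v)=c(u,v)$ whenever $p_{uv}$ is basic. Initially $\varphi=0$.

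Let $\chi$ be the unit flow along the tree path from $s$ to its root $r$, and let $\psi=\varphi+(C-\lambda)\chi$. By (8), the objective equals
$$\sum_{(u,v)}\big(c(u,v)-\psi(u,v)\big)p_{uv}+\sum_u\Big(\theta_{u;1}+\sum_v\psi(u,v)\Big)x_{u;1}.$$
The coefficients of basic variables vanish, so these are the reduced costs. The negative ones have the form $\rho-(C-\lambda)$. They belong to the variables $p_{uv}$ along the path, with $\rho=c(u,v)-\varphi(u,v)$, and to $x_{r;1}$ if $r\ne t$, with $\rho=0$. At least one exists, so the run cannot end before a nondegenerate pivot.

Dantzig's rule selects a variable with the least $\rho$. Replace $\varphi$ by $\varphi+\rho\chi$. This is a feasible flow, because $\rho>0$ implies $r=t$. The entering variable raises $x_{u;1}$ on a set $S$ with $s\in S$ and $t\notin S$. This set is the subtree below the selected pair, or the whole tree if $x_{r;1}$ enters. The only basic variables of value zero that decrease are the $p_{vu}$ with $u\in S$ and $v\notin S$.

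If there is such a variable, one of them leaves, its pair becomes a tree pair, and the invariant is restored. Otherwise the pivot is nondegenerate. In that case the cut around $S$ is saturated, so the flow has reached the maximum value $2^d$.

*Counting.* Fix one of these bases and a flow on the segment from $\varphi$ to $\varphi+\rho\chi$. If $(u,v)$ has positive residual capacity, then $p_{uv}$ is nonbasic. By (10), the perturbed basic solution then satisfies $x_{u;1}-x_{v;1}\le\epsilon(u,v)$. So no residual cycle has negative cost, and the flow is a cheapest one of its value. Its amount on $(s_0,t_0)$ is affine along the segment, while $\operatorname{dist}(\lambda,2\mathbb Z)$ is affine only on intervals of length at most 1. Each pivot thus raises $\lambda$ by at most 1, and at least $2^d$ pivots are made. □

## 8. Conclusion

We have shown that the choice of the leaving variable decides the worst-case behavior of Dantzig's rule on the LP relaxation of binary energy minimization. The lexicographic choice can be exponential even for planar graph cuts. Nested small perturbations give a strongly polynomial bound there, and a quasi-polynomial expected bound for all binary pairwise energies. We made no attempt to optimize the exponents, and the bounds do not explain the linear iteration counts measured in [14].

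We do not know whether some choice of leaving variables makes Dantzig's rule polynomial on all graphs, even for submodular energies. For three or more labels, the vertices of the LP relaxation can have exponentially large denominators [15], so Theorem 5 gives no useful bound in general.

## References

[1] R. D. Armstrong, W. Chen, D. Goldfarb, and Z. Jin. Strongly polynomial dual simplex methods for the maximum flow problem. *Mathematical Programming*, 80:17–33, 1998.

[2] A. E. Black, S. Kafer, and L. Sanità. Escaping degeneracy by following shadow edges. arXiv:2610.12130, 2026.

[3] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[4] W. H. Cunningham. A network simplex method. *Mathematical Programming*, 11:105–116, 1976.

[5] D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, 56:882–909, 2016.

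[6] G. B. Dantzig, A. Orden, and P. Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics*, 5:183–195, 1955.

[7] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2015.

[8] M. Dyer and A. Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. *Mathematical Programming*, 64:1–16, 1994.

[9] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *ACM Symposium on Theory of Computing (STOC)*, 2016.

[10] D. Goldfarb and J. Hao. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming*, 47:353–365, 1990.

[11] T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, 137:579–586, 2013.

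[12] K. Kukharenko and L. Sanità. On the number of degenerate simplex pivots. In *Integer Programming and Combinatorial Optimization (IPCO)*, 2024.

[13] J. B. Orlin. On the simplex algorithm for networks and generalized networks. *Mathematical Programming Study*, 24:166–178, 1985.

[14] D. Průša. Graph-based simplex method for pairwise energy minimization with binary variables. In *IEEE Conf. on Computer Vision and Pattern Recognition (CVPR)*, 2015.

[15] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 37(4):898–904, 2015.

[16] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

[17] D. M. Ryan and M. R. Osborne. On the solution of highly degenerate linear programmes. *Mathematical Programming*, 41:385–392, 1988.

[18] L. Sanità. Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830, 2026.

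[19] R. Tewari and N. V. Vinodchandran. Green's theorem and isolation in planar graphs. *Information and Computation*, 215:1–7, 2012.

[20] P. Wolfe. A technique for resolving degeneracy in linear programming. *Journal of the Society for Industrial and Applied Mathematics*, 11(2):205–211, 1963.

[21] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[22] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
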